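# Deep Model Predictive Control with a Contracting Tube: A Reduction to Supervised Learning and Its Price in Control Authority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noise-free control affine discrete time systems with a bounded, Lipschitz, matched uncertainty and an incrementally exponentially stable tube controller. Take any offline regression algorithm that, from $p$ independent samples of any distribution on any ball around the origin, predicts the uncertainty with high probability to within a fixed fraction of the radius. We turn it into a randomized controller that satisfies the constraints on every sample path and drives the state to the origin exponentially, almost surely, along a single trajectory. For a fixed contraction rate, the expected settling time to accuracy $\varepsilon$ is $\tilde O(p(K+\log(1/\varepsilon)))$, where $K$ is governed by the control authority reserved for learning. If the training sets can be fitted, networks whose size does not depend on $\varepsilon$ suffice for deep ReLU and Barron uncertainties. For a fully actuated plant with $m$ inputs, whose spare authority is $\kappa\ge1$ times the uncertainty bound, the optimal worst-case cost of such a black-box reduction is $\exp(\Theta(m/\kappa^2))$, up to logarithmic factors. Deterministic reductions cost $\exp(\Omega(m))$ whatever the authority.

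**Index Terms:** model predictive control, deep learning, adaptive control, sample complexity, control authority.

## I. Introduction

Guarantees for a *deep neural network* (DNN) usually require that it be trained and used on independent samples of one distribution. A feedback loop violates this requirement. The errors of the network determine its next inputs, retraining changes their distribution, and the plant cannot be reset between experiments.

Mishra, Gasparino, Velasquez and Chowdhary [1] made such a loop safe by combining the deep adaptive architecture of [2] with tube based *model predictive control* (MPC) [3]. Part of the control authority goes to a DNN, whose hidden layers are retrained from a replay buffer. Their convergence theorem assumes that every feature map produced by training has reconstruction error at most a small multiple of $\|x\|^2$ near the origin. It does not show that training produces such maps, and it gives no settling time.

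Two questions therefore remain. Does a training algorithm that works offline suffice for regulation? How much authority must it be given? The practical importance of the second question is argued in [4].

Other guarantees are tied to particular learners. Boffi, Tu and Slotine [5] treat matched uncertainties in a known kernel space, in continuous time. They obtain convergence with a controller whose complexity grows with time, and an ultimate bound with finitely many random features. Muehlebach, He and Jordan [6] bound the regret for general model classes by posterior sampling, under persistence of excitation and without hard constraints. Galatolo and Lippi [7] prove local convergence of neural adaptation with infinite-batch gradients, and leave finite samples and active constraints open.

General reductions to supervised learning need additional resources. The methods of [8], [9], [10] use resets, and [11] assumes data with bounded conditional densities. In general, online learning and exploration can be computationally harder than offline learning [12], [13].

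We answer both questions for a contracting tube. Our contributions are the following.

(a) Any distribution-free regression algorithm that attains one fixed relative accuracy at every scale yields safe, exact and exponentially fast regulation (Theorem 1). The settling time is nearly linear in its sample complexity. Beyond that, the Lipschitz constant of the uncertainty enters only logarithmically. No small-gain condition, persistence of excitation or external reset is assumed.

(b) For ReLU networks that approximate the uncertainty to that relative accuracy, it is enough that training fit the buffer (Corollary 1). For Barron uncertainties the required width depends neither on the final accuracy nor on the dimension.

(c) For a fully actuated plant, the dependence on authority in (a) is optimal among black-box controllers, up to the constant in the exponent and logarithmic factors (Theorem 2). The threshold for polynomial cost is a spare authority of order $\sqrt{m/\log m}$ times the uncertainty bound, and randomization is necessary.

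Several ingredients are borrowed. Fitting one predictor per time step is forward training [8], which is combined with Gaussian inputs in [10]. Successive rescaling is familiar from quantized control [14]. Regeneration, and hiding a decaying discrepancy in noise, come from the theory of Markov processes [15], [16]. Our drift condition resembles that of [17] for random walks in random environments. The lower bound combines ideas from [12] and [18].

The new step is to let the networks trained at one scale supply approximate resets for training at the next. A constant number of tests per scale then prevents training failures from accumulating over infinitely many scales.

### Organization

§II states the problem. The MPC and learning components are described in §III and §IV. The algorithm and its guarantees are in §V, the lower bound is in §VI, and §VII concludes. All proofs are collected in the appendix.

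### Notations

We write $\|\cdot\|$ for the Euclidean or induced norm, $B_r$ for the closed ball of radius $r$ around the origin, and $\log_+=\max\{\log,0\}$. Total variation distance is denoted by $\mathrm{TV}$, and $\|S\|_{L^2}=(\mathbb E S^2)^{1/2}$. The notation $\tilde O$ hides logarithms of the problem data, but not of $\varepsilon$. All maps are assumed Borel. For a standard Gaussian $\zeta\in\mathbb R^m$ we use
$$\mathbb P\big(\|\zeta\|>\sqrt m+\sqrt{2\log(1/\delta)}\big)\le\delta. \tag{1}$$

## II. Problem setup

Consider the system of [1],
$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)\big), \tag{2}$$
where

- the constraints are $x_t\in\mathcal X\subset\mathbb R^d$ and $u_t\in\mathbb U\subset\mathbb R^m$;
- $f$ and $g$ are known, $g(x)$ has rank $m$, and the state is measured exactly;
- $h$ is unknown, satisfies $\|h\|\le\bar h$ and is $L$-Lipschitz on $\mathcal X$, for known $\bar h>0$ and $L\ge1$.

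The rank condition lets us compute $h(x_t)$ at time $t+1$. We split the control as
$$u_t=\pi(x_t)+u^a_t,\qquad \|u_t^a\|\le u^a_{\max}:=(1+\kappa)\bar h,$$
where $\pi$ is the MPC law and $u^a_t$ is the learning component. Cancelling $h$ may itself take authority $\bar h$, so we call $\kappa>0$ the *spare authority*. With $v_t:=u^a_t+h(x_t)$, the dynamics become
$$x_{t+1}=F(x_t,v_t),\qquad F(x,v):=f(x)+g(x)\big(\pi(x)+v\big). \tag{3}$$
The settling time is $T_\varepsilon:=\inf\{T\ge0:\|x_t\|\le\varepsilon\text{ for all }t\ge T\}$.

**Problem Statement 1.** Using a given offline training algorithm as a subroutine, choose $u^a_t$ so that the constraints always hold, $x_t\to0$, and $T_\varepsilon$ is bounded in terms of the offline sample complexity.

## III. Model predictive controller

The MPC sees $v_t\in\mathbb V:=B_{(2+\kappa)\bar h}$ as a disturbance. We use only the following properties of $\pi$.

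**Assumption 1.** There are a compact set $\Omega\subset\mathcal X$ containing $0$ and $x_0$, and known constants $C\ge1$ and $\lambda\in(0,1)$, such that:

(a) $F(0,0)=0$, and every $x\in\Omega$ satisfies $\pi(x)+B_{u^a_{\max}}\subset\mathbb U$ and $F(x,\mathbb V)\subset\Omega$;

(b) any two solutions of (3) that start in $\Omega$ and have the same inputs in $\mathbb V$ satisfy $\|x_j-x_j'\|\le C\lambda^j\|x_0-x_0'\|$.

Part (a) is the usual invariant tube. Part (b) is stronger than the input-to-state stability established in [1]. It is automatic for a linear nominal model if $\pi$ is a stabilizing linear law on $\Omega$.

For a nonlinear model, suppose that $f,g,\pi$ are $C^1$ near an equilibrium at the origin, the constraints are inactive there, and $\partial_xF(0,0)$ is Schur. For small $v$, the map $F(\cdot,v)$ is then a contraction in a quadratic norm on an ellipsoid. Assumption 1 holds on this ellipsoid if $(2+\kappa)\bar h$ is small enough. No restriction on $L$ arises, because the assumption concerns only the nominal loop.

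We define a nominal gain and an initial scale by
$$G:=\max\Big\{1,\frac{2C\|g(0)\|}{1-\lambda}\Big\},\qquad \rho_0:=\kappa\bar h .$$

## IV. Learning based controller

### A. The trainer and the design parameters

The *trainer* is a possibly randomized algorithm that receives a radius and a list of labelled pairs, and returns a function. We call its outputs networks, although their form is unrestricted.

**Assumption 2.** There are constants $p_0,b$ such that every $\delta\in(0,1)$ has a sample size $p(\delta)\ge2\log(1/\delta)$ and a noise level $\nu(\delta)\in(0,1]$, with $p(\delta)/\nu(\delta)\le p_0\delta^{-b}$, for which the following holds. Let $0<r\le G\rho_0$, and let $P$ be any probability measure on $\Omega\cap B_r$. Given $r$ and $p(\delta)$ independent pairs
$$\big(z,\;h(z)+\nu(\delta)r\zeta\big),\qquad (z,\zeta)\sim P\otimes\mathcal N(0,I),$$
the trainer returns $\hat h$ with
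$$\mathbb P\Big(\|\hat h(z)-h(z)\|>\frac r{2G}\Big)\le\delta. \tag{4}$$
The probability is over the data, the trainer and a fresh $z\sim P$.

This is an ordinary regression guarantee and makes no reference to feedback. The relative accuracy $1/(2G)$ is the same at every scale. The output may be discontinuous, and arbitrarily wrong on an exceptional set.

Let $\mu:=(1+\lambda)/2$ and $D:=11CLG^2+C\operatorname{diam}(\Omega)/\rho_0$. For an integer $H\ge2$ put
$$\delta:=\frac{10^{-4}}H,\qquad p:=p(\delta),\qquad \nu:=\nu(\delta),\qquad \alpha:=\frac\delta p,$$
$$\omega:=\sqrt m+\sqrt{2\log(1/\delta)},\qquad \eta:=\frac{\alpha\nu}{5LC\omega\sqrt H},\qquad \Theta:=\mu^{-(H-1)/2}.$$
We fix the least $H\ge2$ for which
$$\Theta\ge D/\eta . \tag{5}$$
The left side is exponential in $H$ and the right side is polynomially bounded. Hence, with a constant depending only on $b$,
$$H=O\Big(\frac1{1-\lambda}\log\frac{Dmp_0}{1-\lambda}\Big). \tag{6}$$

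Choose $n\in\{1,\dots,H\}$ such that any two solutions as in Assumption 1(b) are within $\eta\rho_0$ of each other after $n$ steps. By (5), $n=H$ is always allowed. Finally, set
$$A:=\frac{4n\omega^2}{\kappa^2},\qquad K:=\exp\Big(A+\sqrt{2A\log(1/\alpha)}\Big). \tag{7}$$

### B. Episodes on the main machine

The controller has *levels* $k=0,1,\dots$. Level $k$ has scales $\rho_k:=\rho_0\Theta^{-k}$ and $\rho_{k,j}:=\rho_k\mu^j$, and its own networks $\hat h_0,\dots,\hat h_{H-1}$. An *episode* at level $k$ first selects a virtual state $z_0$ and then runs a main part.

**Selection of $z_0$.** If $k\ge1$, set $z_0=0$. If $k=0$, let $\sigma:=\rho_0/(2\omega)$ and repeat the following *attempt* until it is accepted.

1. For $i=1,\dots,n$, draw $\xi_i\sim\mathcal N(0,\sigma^2I)$. Apply $u_t^a=\xi_i$ if $\|\xi_i\|\le u^a_{\max}$, and $u^a_t=0$ otherwise. Compute $\tilde w_i:=\xi_i+h(x_t)$, and reject the attempt at once if $\|\tilde w_i\|>\rho_0$.
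2. After $n$ steps, accept with probability $\min\{1,\Lambda/K\}$, where
$$\Lambda:=\exp\Big(\sum_{i=1}^n\frac{\|\xi_i\|^2-\|\tilde w_i\|^2}{2\sigma^2}\Big).$$

On acceptance, $z_0$ is the state that (3) reaches from the origin under $\tilde w_1,\dots,\tilde w_n$.

**Main part.** For $j=0,\dots,H-1$, with $t$ the current time, do the following.

1. Draw $\xi_j\sim\mathcal N\big(0,(\rho_{k,j}/2\omega)^2I\big)$ and propose $a_j:=\xi_j-\hat h_j(z_j)$.
2. Apply $u^a_t=a_j$ if
$$\|a_j\|\le u^a_{\max}\quad\text{and}\quad\|a_j+h(x_{t-1})\|\le\rho_{k,j}+L\|x_t-x_{t-1}\|. \tag{8}$$
Otherwise apply $u^a_t=-h(x_{t-1})$.
3. Measure $x_{t+1}$, draw $\zeta_j\sim\mathcal N(0,I)$, and compute
$$w_j:=a_j+h(x_t),\qquad y_j:=h(x_t)+\nu G\rho_{k,j}\zeta_j .$$
4. If $\|w_j\|>\rho_{k,j}$, the episode ends in *failure*. Otherwise set $z_{j+1}:=F(z_j,w_j)$.

All draws are independent. The episode *succeeds* if no step fails. Its *record* consists of $z_0$ and all its pairs $(w_j,y_j)$.

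If $\|w_j\|\le\rho_{k,j}$, then (8) holds by the triangle inequality, so $v_t=w_j$. Likewise $v_t=\tilde w_i$ whenever $\|\tilde w_i\|\le\rho_0$. The safeguards thus act only on a step that ends an episode or an attempt, and they do not disturb the Gaussian law of the recorded variables.

### C. Training on a secondary machine

A level is trained in *rounds* of $N:=4pH+4$ episodes. A round begins with all $H$ networks equal to zero.

For $j=0,\dots,H-1$ in turn, run $4p$ episodes at this level. Store $(z_j,y_j)$ from the first $p$ of them that reach step $j$. Call the trainer on this buffer with $r=G\rho_{k,j}$, and let $\hat h_j$ be its output. If fewer than $p$ episodes reach step $j$, keep $\hat h_j=0$.

The last four episodes of the round are *tests*. If all four succeed, the level is *frozen* and its networks never change again. Otherwise a new round begins.

## V. Algorithm and stability

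Successive training episodes at level $k\ge1$ are separated by episodes at lower levels, which return the state to a small neighborhood of the origin.

**Algorithm 1** (deep MPC with a black-box trainer). Start with $k=0$ and no level frozen. Repeat:

1. Run one episode at level $k$, applying $u_t=\pi(x_t)+u_t^a$.
2. If level $k$ was already frozen, move to $k+1$ on success and to $\max\{k-1,0\}$ on failure.
3. Otherwise count the episode toward the current round of level $k$. Move to $k+1$ if this freezes the level, and to $\max\{k-1,0\}$ if it does not.

The first lemma shows that a failure costs only one level.

**Lemma 1.** Under Assumption 1, the following hold whatever the trainer returns.

(i) $x_t\in\Omega$ and $u_t\in\mathbb U$ for all $t$.

(ii) At level $k$, the main part starts with $\|x_t-z_0\|\le\eta\rho_k$, and every virtual state satisfies $z_j\in\Omega\cap B_{G\rho_{k,j}}$.

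(iii) In an episode at level $k\ge1$, all $v_t$ and all states, including the first and last, have norm at most $\eta\rho_{k-1}$.

A small initial error does not by itself make episodes alike, since the unknown feedback $h$ can amplify it at every step. The Gaussian input makes them alike in law.

Fix a level and its networks. For $k\ge1$ and $x\in\Omega\cap B_{\eta\rho_k}$, let $Q_x$ be the law of the record of an episode started at $x$. For $k=0$ and $x\in\Omega$, let $Q_x$ be that law given that an attempt started at $x$ is accepted. Conditionally on the past, the law of the next record is a mixture of the $Q_x$.

The *ideal* law $Q_*$ is obtained by starting the main part with the plant exactly at $z_0$. For $k=0$ we also generate $z_0$ from independent $\mathcal N(0,\sigma^2I)$ inputs conditioned to lie in $B_{\rho_0}$.

**Lemma 2.** Under Assumption 1, for all such $x,x'$ and every set $E$ of records:

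(i) $\mathrm{TV}(Q_x,Q_*)\le3\alpha$;

(ii) $Q_x(E)^2\le4Q_{x'}(E)$;

(iii) an attempt from any state of $\Omega$ is accepted with probability at least $1/(2K)$.

Every level receives the same amount of data per round, so poor networks may be frozen at infinitely many levels. To measure their effect, put
$$q:=\sup_xQ_x(\text{failure}),\qquad o:=\frac{\sqrt q}{1-\sqrt q}.$$
Let $q_k,o_k$ be these quantities for the frozen networks of level $k$. Let $\tau_k$ be the time at which level $k$ is first entered, and $\mathcal F_k$ the history at that time. *Stage* $k$ runs from $\tau_k$ to $\tau_{k+1}$, and $S_k$ is its length.

**Lemma 3.** Under Assumptions 1 and 2, every $\tau_k$ is almost surely finite. Conditionally on the past, each round freezes its level with probability at least $0.99$. Moreover, $\mathbb E[o_k^2\mid\mathcal F_k]\le1/4$.

**Lemma 4.** Under Assumptions 1 and 2, with $\ell:=H+3nK$:

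(i) $\|S_k\|_{L^2}\le8N(H+2^{-k}\ell)$;

(ii) for $i<k$, stage $k$ contains an episode at level $i$ or lower with probability at most $4N2^{i-k}$;

(iii) $\limsup_k\tau_k/k\le8NH$ almost surely.

These lemmas give the main result.

**Theorem 1.** Consider (2) under Algorithm 1 with any spare authority $\kappa>0$, and let Assumptions 1 and 2 hold.

(i) On every sample path, $x_t\in\mathcal X$ and $u_t\in\mathbb U$ for all $t$.

(ii) There is an absolute constant $c_*$ such that, for every $\varepsilon>0$,
$$\mathbb E\,T_\varepsilon\le c_*\,pH\Big(nK+H^2+\frac{\log_+(\rho_0/\varepsilon)}{1-\lambda}\Big). \tag{9}$$

(iii) Almost surely,
$$\limsup_{t\to\infty}\frac1t\log\big(\|x_t\|+\|u^a_t+h(x_t)\|\big)\le-\frac{1-\lambda}{640\,pH}.$$

If $h$ were known, Assumption 1 would give a settling time of order $\log(1/\varepsilon)/(1-\lambda)$. Learning multiplies this by the offline sample size $p$ and the factor $H$ in (6). The cost of limited authority is the term $nK$, which does not grow as $\varepsilon\to0$. By (7),
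$$K\le e^{3A/2}/\alpha\ \text{ always},\qquad K\le12\ \text{ if }\ \kappa\ge2\omega\sqrt{n\log(1/\alpha)}. \tag{10}$$
The latter condition asks for $\kappa$ of order $\sqrt{nm}$, up to logarithms.

The buffer holds $p$ pairs, and at most one network is evaluated per step. The levels down to scale $\varepsilon$ store $O(H+\log_+(\rho_0/\varepsilon)/(1-\lambda))$ networks. If a training run takes $\Delta$ sampling periods, one can run $\Delta$ further episodes after each batch and discard their records. This only replaces $N$ by $N+\Delta H$ in Lemma 4.

We next verify Assumption 2 for neural networks. Let $\mathcal H$ be the set of functions computed by a ReLU architecture with $W$ parameters and $J$ layers. A *fitting procedure* returns a member of $\mathcal H$ with error at most $r/(4G)$ on every given pair, whenever such a member exists.

**Corollary 1.** Let Assumption 1 hold. Suppose that for every $r\in(0,G\rho_0]$ some $h^r\in\mathcal H$ satisfies
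$$\sup_{\Omega\cap B_r}\|h^r-h\|\le\frac r{8G}. \tag{11}$$
Then every fitting procedure satisfies Assumption 2 with
$$p(\delta)=O\big((WJ\log W+WJ^2)\,\delta^{-1}\log(2/\delta)\big),$$
so Theorem 1 applies. Condition (11) holds in each of the following cases.

(i) $h\in\mathcal H$.

(ii) $\mathcal H$ has one hidden layer of $\lceil(64G\beta)^2\rceil$ neurons, and $h$ has the Barron representation
$$h(x)=h(0)+\beta\,\mathbb E\big[\mathsf a\big(\mathrm{ReLU}(\mathsf w^\top x+\mathsf b)-\mathrm{ReLU}(\mathsf b)\big)\big]$$
with $\beta>0$, random unit vectors $\mathsf a\in\mathbb R^m$, $\mathsf w\in\mathbb R^d$ and a random scalar $\mathsf b$.

In case (ii), for fixed $\lambda$, $G\beta\ge1$ and authority as in (10), the expected settling time is $\tilde O\big(dG^2\beta^2(1+\log_+(\rho_0/\varepsilon))\big)$. The usual approximation bound [19] would instead call for of order $\varepsilon^{-2}$ neurons. We do not claim that fitting a network is computationally easy, but its success can be checked on the buffer.

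## VI. Necessity of authority and randomization

We now show that the exponential dependence in (7) cannot be removed. For $\kappa\ge1$, consider
$$x_{t+1}=u_t+h(x_t),\qquad x_t\in\mathbb R^m,\quad \bar h=1,\quad \mathbb U=B_{1+\kappa},\quad \mathcal X=\Omega=B_{2+\kappa}. \tag{12}$$
Assumption 1 holds with $\pi=0$, $C=1$ and $\lambda=1/2$. Thus $G=4$, and we may take $n=1$.

An *instance* consists of $x_0$, an uncertainty with $L=32m$, and a trainer satisfying Assumption 2 with
$$p(\delta)=\lceil2/\delta\rceil,\qquad \nu=2^{-10}/(\kappa\sqrt m).$$
Offline learning is therefore easy on every instance.

A *black-box controller* is any causal, possibly randomized rule that learns about the instance only through measured states and calls to the trainer. It may submit arbitrary nonempty lists of pairs in $\Omega\times\mathbb R^m$, including invented ones. It sees the returned functions in full and has unlimited computation. Its *cost* is the number of inputs applied plus the number of pairs submitted.

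**Theorem 2.** The following hold for the plant (12).

(i) On every instance, the expected cost of Algorithm 1 up to time $T_{1/4}$ is at most $e^{O(m/\kappa^2)}\cdot O\big(\log^{4}(2m\kappa)\big)$.

(ii) Let $M=\lfloor\frac12\exp(m/(600\kappa^2))\rfloor$. For every black-box controller there is an instance on which, with probability at least $1/2$, every state reached at cost less than $M$ has norm at least $1/2$.

(iii) For a deterministic black-box controller, (ii) holds with $M=\lfloor\frac12e^{m/16}\rfloor$, however large $\kappa$ is.

In particular, for $1\le\kappa\le m$, a black-box reduction with cost polynomial in $m$ exists for this plant if and only if $\kappa=\Omega(\sqrt{m/\log m})$.

## VII. Conclusion

Inside a contracting tube, an offline regression guarantee at one relative accuracy suffices for safe and exact regulation under matched Lipschitz uncertainty. For the fully actuated plant, we also determined the order of the authority that an efficient black-box reduction needs.

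The controller differs from that of [1]: it is randomized, uses measured labels, and retains the networks of earlier levels. Its convergence is not monotone, and we do not assert Lyapunov stability. We do not claim that the rate in Theorem 1 or the dependence on $n$ is optimal. Process noise, measurement noise and unmatched uncertainties are not covered.

## Appendix

### Proof of Lemma 1

Every applied $u^a_t$ has norm at most $u^a_{\max}$. Hence (i) follows from Assumption 1(a).

If $k=0$, relabel the inputs of the accepted attempt as $w_{-n},\dots,w_{-1}$. At every level, $z_j$ is then the response from the origin to inputs in $\mathbb V$ with $\|w_i\|\le\rho_k\mu^i$. In particular, $z_j\in\Omega$.

Replace these inputs by zero one at a time, earliest first. Since $F(0,v)=g(0)v$, removing $w_i$ changes $z_j$ by at most $C\lambda^{j-1-i}\|g(0)\|\rho_k\mu^i$. Summing over $i<j$ gives
$$\|z_j\|\le\frac{C\|g(0)\|}{\mu-\lambda}\rho_k\mu^j\le G\rho_{k,j}.$$

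We prove the rest by induction over episodes, together with the claim
$$\text{an episode at level }k\ge1\text{ starts with }\|x_t\|,\|x_{t-1}\|\le\eta\rho_k. \tag{13}$$
The bound $\|x_t-z_0\|\le\eta\rho_k$ follows from (13) if $k\ge1$, and from the choice of $n$ if $k=0$.

Until a step fails, the plant and the virtual state receive the same inputs. After $j$ successful steps the state therefore has norm at most $(G+C\eta)\rho_{k,j}\le2G\rho_{k,j}$. By (5), the last two states of a successful episode have norm at most
$$2G\rho_k\mu^{H-1}=2G\rho_{k+1}/\Theta\le\eta\rho_{k+1}.$$

Now let $k\ge1$. At every step, including a failing one, $\|x_t\|,\|x_{t-1}\|\le2G\rho_k$. Whichever input is applied, $\|u^a_t+h(x_{t-1})\|\le\rho_k+L\|x_t-x_{t-1}\|$. Hence
$$\|v_t\|\le\rho_k+2L\|x_t-x_{t-1}\|\le9LG\rho_k,$$
$$\|x_{t+1}\|\le C\|x_t\|+\|g(0)\|\|v_t\|\le11CLG^2\rho_k .$$
Both are at most $D\rho_k\le\eta\rho_{k-1}$, which proves (iii).

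A positive level is entered only after a success at the preceding level or after an episode at the following level. So (13) holds for the next episode. ∎

### Proof of Lemma 2

*The main part.* Fix $z_0$. Let $Q,Q'$ be the laws of the record for two plant states in $\Omega$, each within $\eta\rho_k$ of $z_0$. The earlier pairs of the record determine $z_j$ and the two corresponding plant states $X_j,X'_j$. By Assumption 1(b),
$$\|h(X_j)-h(X_j')\|\le2LC\eta\rho_k\lambda^j\le2LC\eta\rho_{k,j}.$$

Under $Q$, the pair $(w_j,y_j)$ is conditionally Gaussian with mean $\big(h(X_j)-\hat h_j(z_j),\,h(X_j)\big)$. Its two independent blocks have standard deviations $\rho_{k,j}/(2\omega)$ and $\nu G\rho_{k,j}$. Under $Q'$ the same holds with $X_j'$. The squared distance between the means, normalized by the covariance, is at most
$$(2LC\eta)^2\big(4\omega^2+(\nu G)^{-2}\big)\le20(LC\eta\omega/\nu)^2\le\alpha^2/H .$$

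The likelihood ratio of two Gaussians with equal covariance has second moment equal to the exponential of this squared distance. Conditioning successively on at most $H$ steps gives $\int(dQ/dQ')^2dQ'\le e^{\alpha^2}$. By Cauchy–Schwarz,
$$\mathrm{TV}(Q,Q')\le\tfrac12\sqrt{e^{\alpha^2}-1}\le\alpha,\qquad Q(E)^2\le e^{\alpha^2}Q'(E). \tag{14}$$
This proves (i) and (ii) for $k\ge1$.

*The attempts.* Let $\Phi$ be the law of $n$ independent $\mathcal N(0,\sigma^2I)$ vectors $\tilde w=(\tilde w_i)$, and let $\mathcal B=(B_{\rho_0})^n$. By (1), $Z:=\Phi(\mathcal B)\ge1-n\delta$.

Let $\mathsf h_i$ be the value of $h$ at the state reached from $x$ under $\tilde w_1,\dots,\tilde w_{i-1}$. Set $\mathsf h_i=0$ if one of these inputs lies outside $B_{\rho_0}$. Define
$$\Lambda_x(\tilde w):=\exp\Big(\sum_i\frac{\|\mathsf h_i\|^2-2\tilde w_i^\top\mathsf h_i}{2\sigma^2}\Big).$$
On $\mathcal B$ this is the quantity $\Lambda$ computed by the controller, and the inputs of an attempt have density $1/\Lambda_x$ with respect to $\Phi$. The accepted inputs therefore have subprobability density $R_x/K$, where
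$$R_x:=\mathbf 1_{\mathcal B}\min\{1,K/\Lambda_x\}.$$

Since $n\bar h^2/\sigma^2=A$, successive conditioning gives
$$\int\Lambda_x^a\,d\Phi\le e^{A(a^2+a)/2}\qquad(a\ge0). \tag{15}$$
Markov's inequality with $a=\sqrt{2\log(1/\alpha)/A}$ yields $\Phi(\Lambda_x>K)\le\alpha$. Hence $Z_x:=\int R_x\,d\Phi$ satisfies $Z\ge Z_x\ge Z-\alpha\ge0.99$. The acceptance probability is $Z_x/K$, which proves (iii).

The probability densities $R_x/Z_x$ and $\mathbf 1_{\mathcal B}/Z$ both dominate $R_x/Z$. Their total variation distance is therefore at most $\alpha/Z\le2\alpha$. Adding the first bound in (14) proves (i).

For (ii), let $\psi_x(\tilde w)$ be the probability of $E$ given the accepted inputs. By (14), $\psi_x^2\le e^{\alpha^2}\psi_{x'}$. Cauchy–Schwarz and (15) with $a=1$ give
$$Z_x^2Q_x(E)^2\le\Big(\int_{\mathcal B}\psi_x\,d\Phi\Big)^2\le\int_{\mathcal B}\psi_x^2R_{x'}\,d\Phi\int_{\mathcal B}\frac{d\Phi}{R_{x'}}\le e^{\alpha^2}Q_{x'}(E)\Big(1+\frac{e^A}K\Big).$$
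Since $K\ge e^A$ and $e^{\alpha^2}\le2Z_x^2$, assertion (ii) follows. ∎

### Proof of Lemma 3

We use induction on $k$. The lower levels are frozen with $q_i<1$, so the algorithm almost surely returns to level $k$ after each departure during a round. Every round is therefore completed. We condition on the history at the start of a round.

*An ideal round.* Suppose first that every record is drawn from $Q_*$ for the current networks. For the final networks, let $s_j$ be the $Q_*$-probability of passing steps $0,\dots,j-1$. If $s_j>0$, let $P_j$ be the law of $z_j$ on that event. Both depend only on $\hat h_0,\dots,\hat h_{j-1}$. Condition on these networks and suppose that $s_j\ge1/2$.

By Hoeffding's inequality, fewer than $p$ of the next $4p$ episodes reach step $j$ with probability at most $e^{-p/2}\le\delta$. Otherwise the buffer contains $p$ independent pairs of the form in Assumption 2, with $P=P_j$ and $r=G\rho_{k,j}$.

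An ideal episode can fail at step $j$ only if $\|\xi_j\|>\rho_{k,j}/2$ or $\|\hat h_j(z_j)-h(z_j)\|>\rho_{k,j}/2$. By (1) and (4),
$$\mathbb E\big[(s_j-s_{j+1})\mathbf 1\{s_j\ge1/2\}\big]\le3\delta .$$
The sequence $s_j$ is nonincreasing and $s_0=1$. The sum over $j<H$ of the quantities in brackets is thus at least $\min\{1-s_H,1/2\}\ge(1-s_H)/2$. Hence $\mathbb E[1-s_H]\le6H\delta$.

*The actual round.* By Lemma 2(i), we can couple the $4pH$ training records successively with ideal ones. The two rounds produce different networks with probability at most $12pH\alpha=12H\delta$. Also $q\le1-s_H+3\alpha$ for any networks. The networks submitted to the tests therefore satisfy
$$\mathbb E\,q\le21H\delta=0.0021 .$$
Some test fails with probability at most $4\,\mathbb Eq<0.01$.

*The effect of the tests.* Given the networks, let $\bar s=\sup_xQ_x(\text{success})$. Lemma 2(ii) gives $\bar s^2\le4(1-q)$. All four tests thus succeed with probability at most $16(1-q)^2$. In particular, networks with $q=1$ are almost surely not frozen. Since $o\le2\sqrt q/(1-q)$,
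$$\mathbb E\big[o^2\,\mathbf 1\{\text{all tests succeed}\}\big]\le64\,\mathbb Eq<0.14 .$$
Round number $a$ is run with probability at most $0.01^{a-1}$. Hence $\tau_{k+1}<\infty$ almost surely, and summing over rounds gives $\mathbb E[o_k^2\mid\mathcal F_k]\le0.14/0.99<1/4$. ∎

### Proof of Lemma 4

A *passage* from a frozen level $l$ starts at that level and ends when level $l+1$ is next entered. Define
$$U_0:=(1+o_0)\ell,\qquad U_l:=(1+o_l)H+o_lU_{l-1}.$$
We claim that, conditionally on the past, the duration of a passage from $l$ has $L^2$ norm at most $U_l$.

By Lemma 2(iii), the number of attempts in an episode at level $0$ is dominated by a geometric variable whose $L^2$ norm is at most $3K$. The length of that episode has $L^2$ norm at most $\ell$. All other episodes have length at most $H$.

In a passage from $l$, an $a$-th episode at level $l$ is run with probability at most $q_l^{a-1}$. For $l\ge1$, an $a$-th passage from $l-1$ is needed with probability at most $q_l^a$. Since $\sum_{a\ge1}q_l^{a/2}=o_l$, Minkowski's inequality proves the claim by induction.

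(i) The variable $U_{l-1}$ is $\mathcal F_l$-measurable. Lemma 3 gives
$$\|U_0\|_{L^2}\le\tfrac32\ell,\qquad\|U_l\|_{L^2}\le\tfrac32H+\tfrac12\|U_{l-1}\|_{L^2}.$$
Hence $\|U_l\|_{L^2}\le3H+2^{1-l}\ell$.

A round at level $k\ge1$ consists of $N$ episodes and at most $N$ passages from $k-1$. Minkowski's inequality over rounds gives
$$\mathbb E[S_k^2\mid\mathcal F_k]^{1/2}\le2N(H+U_{k-1}). \tag{16}$$
Similarly, $\|S_0\|_{L^2}\le2N\ell$. This proves (i).

(ii) A passage from $l$ contains on average at most $q_l/(1-q_l)\le o_l$ failures at level $l$. By induction, it visits a given level $i\le l$ with conditional probability at most $o_{i+1}\cdots o_l$.

Given $\mathcal F_k$, stage $k$ contains on average at most $2N$ passages from $k-1$. By Lemma 3 and successive conditioning, $\mathbb E[o_{i+1}\cdots o_{k-1}]\le2^{i+1-k}$. Levels change by at most one at a time, so (ii) follows.

(iii) The martingale differences $U_l-\mathbb E[U_l\mid\mathcal F_l]$ and $S_l-\mathbb E[S_l\mid\mathcal F_l]$ are bounded in $L^2$. Their averages therefore tend to zero almost surely. Since $\mathbb E[U_l\mid\mathcal F_l]\le\frac32H+\frac12U_{l-1}$, summation gives
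$$\limsup_k\frac1k\sum_{l\le k}U_l\le3H .$$
By (16), $\limsup_k\tau_k/k\le2N(H+3H)$. ∎

### Proof of Theorem 1

Part (i) is Lemma 1(i). For the other parts we use
$$N\le5pH,\qquad\log\Theta\ge\frac{H(1-\lambda)}8,\qquad8N\le\frac1\alpha\le\Theta\le2^H. \tag{17}$$

(ii) Let $i\ge0$ be the least index with $\rho_i\le\varepsilon$. Let $k^*$ be the last stage containing an episode at level $i$ or lower. By Lemma 4(ii),
$$\mathbb P(k^*\ge k)\le\min\{1,8N2^{i-k}\}.$$
By Lemma 1(iii), $T_\varepsilon\le\sum_kS_k\mathbf 1\{k^*\ge k\}$. Cauchy–Schwarz and Lemma 4(i) give
$$\mathbb E\,T_\varepsilon\le\sum_{k\ge0}8N(H+2^{-k}\ell)\min\{1,8N2^{i-k}\}^{1/2}\le16N\ell+8NH\big(i+\log_2(8N)+5\big).$$
By (17), $Hi\le H+8\log_+(\rho_0/\varepsilon)/(1-\lambda)$ and $\log_2(8N)\le H$. This proves (9).

(iii) By Lemma 4(ii) and the Borel–Cantelli lemma, almost surely every sufficiently late stage $k$ uses only levels greater than $\lfloor k/2\rfloor$. During such a stage, Lemma 1(iii) gives $\|x_t\|+\|v_t\|\le2\rho_0\Theta^{-\lfloor k/2\rfloor}$. By Lemma 4(iii), the limit superior in the theorem is at most $-\log\Theta/(16NH)$. Now apply (17). ∎

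### Proof of Corollary 1

We use two standard facts.

- A thresholded network with $W$ parameters, $J$ layers and fixed piecewise polynomial activations has VC dimension $O(WJ\log W+WJ^2)$ [20].
- For a class of VC dimension at most $V\ge1$, take $O(V\delta^{-1}\log(2/\delta))$ independent points. With probability at least $1-\delta/4$, they meet every set in the class of measure greater than $\delta/2$ [21, Ch. 28].

The sets $\{(z,y):\|\hat h(z)-y\|^2>r^2/(4G^2)\}$, $\hat h\in\mathcal H$, are computed by adding a squaring layer and a threshold. Restricting to $y=h(z)$ shows that the error sets in (4) have VC dimension $O(WJ\log W+WJ^2)$.

Choose $p$ as in the second fact, and put $\nu^{-1}=8G\big(\sqrt m+\sqrt{2\log(4p/\delta)}\big)$. Then $p/\nu\le p_0\delta^{-2}$ with $p_0$ polynomial in $W$ and $G$.

By (1), all label errors are at most $r/(8G)$ with probability at least $1-\delta/4$. In that case $h^r$ fits the buffer. The returned network is then within $3r/(8G)$ of $h$ on the sample, so its error set misses the sample. The probability in (4) is at most $\delta/4+\delta/4+\delta/2$.

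Case (i) is immediate. For case (ii), replace the expectation by an average of $s$ independent copies $(\mathsf a_i,\mathsf w_i,\mathsf b_i)$. This gives a network $h^{(s)}$ of width $s$. For a unit vector $e$ and $x\in B_r$, put
$$X_i=\mathsf a_i^\top e,\qquad Y_i=\big(\mathrm{ReLU}(\mathsf w_i^\top x+\mathsf b_i)-\mathrm{ReLU}(\mathsf b_i)\big)/r .$$
Both lie in $[-1,1]$.

Applying $1$-Lipschitz maps to the coordinates does not increase a Rademacher average [21, Ch. 26]. Each of the families $(X_i)$ and $(Y_i)$, indexed by $(e,x)$, therefore has Rademacher average at most $s^{-1/2}$. We have $XY=\frac14(X+Y)^2-\frac14(X-Y)^2$, and $u\mapsto u^2/4$ is $1$-Lipschitz on $[-2,2]$. Hence the family $(X_iY_i)$ has Rademacher average at most $4s^{-1/2}$. Symmetrization gives
$$\mathbb E\sup_{B_r}\|h^{(s)}-h\|\le8\beta r/\sqrt s .$$
For $s\ge(64G\beta)^2$, some realization satisfies (11). ∎

### Proof of Theorem 2

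(i) Each submitted pair comes from a distinct time step, so the cost is at most twice the elapsed time. Here $H=O(\log(2m\kappa))$, $p=O(H)$ and $1/\alpha=O(H^2)$. Moreover,
$$A\le\frac{8m+16\log(10^4H)}{\kappa^2}=O(m/\kappa^2)+O(1).$$
The assertion follows from (9) and (10).

We prove (ii) and (iii) together, and may assume $M\ge1$. Let $c_0,\dots,c_M$ be independent and uniform on $\{\pm m^{-1/2}\}^m$, and set $x_0=c_0$. For $z\ne0$ and $a>0$, Hoeffding's inequality gives
$$\mathbb P(c_i^\top z\ge a)\le\exp\big(-ma^2/(2\|z\|^2)\big). \tag{18}$$
Two unit vectors in a ball of radius $1/2$ have inner product at least $1/2$. Hence $c_i$ lies in any given ball of that radius with probability at most $e^{-m/8}$.

*The uncertainty.* We use gates $\phi_i=\theta_i^m$, $0\le i<M$, where each $\theta_i:\mathbb R^m\to[0,1]$ is $4$-Lipschitz and vanishes on $B_{1/4}$. They are specified below. Define
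$$h_0=0,\qquad h_{i+1}=(1-\phi_i)h_i+\phi_ic_{i+1},\qquad h=h_M .$$
By convexity, $\|h_i\|\le1$. Put $\Pi_i=\prod_{l>i}(1-\phi_l)$, so that $\sum_i\Pi_i\phi_i\le1$. Almost everywhere, the Jacobian of $h$ equals
$$\sum_i\Pi_i\,(c_{i+1}-h_i)\nabla\phi_i^\top .$$
Treating $\theta_i\ge1/2$ and $\theta_i<1/2$ separately gives $\|\nabla\phi_i\|\le8m(\phi_i+2^{-m})$. Since $M\le2^m$, the function $h$ is $32m$-Lipschitz.

*The trainer.* Assign an index $I(z,y)$ to each pair. If all gates vanish at $z$, the index is $0$. Otherwise let $i$ be the largest index with $\phi_i(z)>0$. Set $I(z,y)=i+1$ if
$$\phi_i(z)\ge2^{-6}\quad\text{and}\quad\|y-h_{i+1}(z)\|\le2^{-7}, \tag{19}$$
and set $I(z,y)=i$ if not. The trainer returns $h_l$, where $l$ is the largest index among the submitted pairs.

We check Assumption 2. If $r\le1/4$, all $h_l$ vanish on $B_r$. Suppose that $1/4<r\le4\kappa$, and write $I^*(z)=I(z,h(z))$. With $i$ as above, $h_l(z)=h(z)$ for $l>i$ and $\|h_i(z)-h(z)\|\le2\phi_i(z)$. Therefore
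$$l\ge I^*(z)\implies\|h_l(z)-h(z)\|\le2^{-5}<r/(2G).$$

Call a sample clean if its Gaussian vector satisfies $\|\zeta\|\le2\sqrt m$. This has probability at least $1/2$, independently of $z$. A clean label has error at most $2^{-7}$, so its pair has index $I^*(z)$. Given $s$ clean samples, exchangeability shows that a fresh point has larger $I^*$ than all of them with probability at most $1/(s+1)$. Averaging over the binomial variable $s$ bounds the error probability by $2/(p+1)\le\delta$.

*A simulated interaction.* Run the controller with the responses
$$x_{t+1}=u_t+c_{t+1},$$
and stop before any operation that would bring its cost to $M$ or more. Answer a call to the trainer at time $t$ using only the gates $\phi_0,\dots,\phi_t$, and declare (19) false for $i=t$. The gates are as follows.

- For (ii), $\theta_i(z)=\min\{1,(4c_i^\top z-1)_+\}$.
- For (iii), $\theta_i(z)=(1-4\|z-x_i\|)_+$, where $x_i$ is the simulated state. Gates whose time is not reached are zero.

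In both cases, the simulated history through the choice of $u_t$ is a function of $c_0,\dots,c_t$ and the controller's own randomness. Consider the following bad events.

1. For some applied input, $c_{t+1}^\top u_t<-1/2$ in case (ii), or $\|x_{t+1}\|<1/2$ in case (iii).
2. For some $i>t$, we have $\phi_i(z)>0$, where $z$ is $x_t$ or a point submitted at time $t$.
3. A pair submitted at time $t$ satisfies (19) with $i=t$.

There are at most $M$ states and submitted points in total, so this is a union of at most $2M^2$ individual events. An event of the third type confines $c_{t+1}$ to a previously determined ball of radius at most $1/2$.

In case (ii), all points and inputs have norm at most $3\kappa$. By (18), each event has probability at most $\exp(-m/(288\kappa^2))$.

In case (iii), every event confines some $c_i$ to a ball of radius at most $1/2$ determined by $c_0,\dots,c_{i-1}$. Each therefore has probability at most $e^{-m/8}$.

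With the stated values of $M$, no bad event occurs with probability at least $1/2$.

*Identification with the real interaction.* Suppose that no bad event occurs. Then $\phi_t(x_t)=1$ and all later gates vanish at $x_t$, so $h(x_t)=c_{t+1}$. The simulated answers also agree with those of the real trainer. By induction over operations, the simulation is the actual interaction. Every state in it has norm at least $1/2$.

In case (ii), every realization of $(c_i)$ defines a valid instance, independently of the controller's randomness. Averaging gives one instance on which the conclusion has probability at least $1/2$.

In case (iii), fix a realization without bad events. Its gates vanish on $B_{1/4}$ because $\|x_i\|\ge1/2$, so it defines a valid instance. The deterministic controller reproduces the simulated trajectory on this instance. ∎
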